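# Stopping the search for the number of change-points in the binomial autoregressive model

Claude

*Autonomous unpublished manuscript*

**Abstract** The number of change-points in a first-order binomial autoregressive (BAR(1)) series can be estimated by fitting one, two, three, … change-points in turn and stopping when the minimum description length (MDL) first increases. This rule was proposed on the ground that the MDL is convex in the number of change-points, which is false. This article determines when the rule is nevertheless right, and when such a search can safely stop. For a sample of size $n$, the rule is consistent if all segments are longer than a multiple of $\sqrt{n\log n}$. This order cannot be improved, and we find the exact constant for a short episode inside a long regime. We then give a stopping rule that returns the global MDL minimizer for every sample, and show that it is the earliest such rule up to errors of order $\log\log n$ in the criterion. In its simplest form it waits for a rise of $2\log n$, and the constant 2 is sharp. With probability tending to one, it stops at most three fits past the true number of change-points whenever the segment lengths are of larger order than $\log n$.

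**Keywords:** BAR(1) model · Change-point · Minimum description length · Stopping rule · Minimal spacing

## 1 Introduction

Bounded counts arise whenever one records how many of $N$ units are in a given state, for instance how many countries have stable prices in a given month. Models for them are usually built from the thinning $\alpha\circ X$, which has the $\mathrm B(X,\alpha)$ distribution given $X$. The basic model is due to McKenzie (1985).

**Definition 1.** The BAR(1) process with parameter $\theta=(\alpha,\beta)\in(0,1)^2$ is the Markov chain
$$X_t=\alpha\circ X_{t-1}+\beta\circ(N-X_{t-1}),$$
where all thinnings are independent. Its autocorrelation at lag one is $\rho=\alpha-\beta$, and its stationary law is $\mathrm B(N,p)$ with $p=\beta/(1-\rho)$.

Equivalently, $X_t$ counts the ones among $N$ independent two-state Markov chains (Weiß and Pollett, 2012).

Sheng, Liu and Kang (2024) let $\theta$ change at unknown times and estimated these times by the MDL criterion of Davis et al. (2006). Their consistency theorem, derived from Davis and Yau (2013), concerns the global minimizer of the criterion and segments of length proportional to $n$. Their S-GA algorithm computes something else. A genetic algorithm fits a fixed number $m$ of change-points, and an outer loop, the *S step*, raises $m$ until the criterion increases. They justify this by convexity in $m$ and report large savings in time.

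Searches over the number of change-points have a long history. For example, Auger and Lawrence (1989) computed the best fit for every $m$ up to a preset bound, while Killick et al. (2012) avoided the loop over $m$ for linear penalties. Lavielle (2005) and Haynes et al. (2014) worked with the convex hull of the optimal costs, and the latter exhibit costs that lie above it. Convexity does hold under a Monge condition, by a path-swapping argument (Aggarwal et al., 1994). Bai (1999) tested $m$ against $m+1$ breaks, and Bai and Perron (2003) warned that sequential testing can stop too soon. Olshen et al. (2004) observed that a single split misses short segments. Fryzlewicz (2026) added a look-ahead device to binary segmentation, for the different purpose of correcting estimated locations. Zheng et al. (2022) proved consistency of global penalized minimizers at logarithmic spacing in Gaussian models.

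However, we know of no result that identifies the range of validity of the first-increase rule, or the earliest point at which an MDL search can stop without error. The following example shows what is at stake.

**Example 1.** Let the parameter change at time $n/3$, after which $\rho=0$. Near time $2n/3$, let $\rho$ equal $0.6$ for $\ell$ observations, with $p$ unchanged. The global MDL minimizer finds all three change-points once $\ell/\log n\to\infty$. By Theorem 2 below, the S step finds them only when $\ell$ exceeds about $2.72\sqrt{n\log n}$, whatever the value of $N$. Below this length it reports one change-point.

This article answers both questions. Path swapping and the behavior of the global minimizer enter only as tools, and the forms we need are proved in full.

Section 2 finds the spacing at which the S step is consistent. Section 3 constructs an exact stopping rule, proves its optimality and bounds its cost. Section 4 concludes, and the Appendix contains the proofs.

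## 2 Consistency of the S step

### 2.1 Minimum description length criterion

**Notations:**

- The parameter space is $\Theta=[\delta,1-\delta]^2$, where $0<\delta<1/2$. The numbers $N$ and $\delta$ are fixed.
- $P_\theta(x,y)$ is the transition probability, and $Q_\theta(x,y)$ is the stationary law of two consecutive observations.
- For an integer interval $I\subset(0,n]$, $L_I(\theta)=\sum_{t\in I}\log P_\theta(X_{t-1},X_t)$.
- A set $A\subset\{1,\dots,n-1\}$ cuts $(0,n]$ into segments $S$, and $L(A)=\sum_S\max_{\theta\in\Theta}L_S(\theta)$.

For $1\le m\le M_0\le n-1$, the criterion of Sheng et al. (2024), minimized over the locations, is
$$\mathrm{MDL}(m)=\log m+F(m),\qquad F(m)=\min_{|A|=m}\Big\{(m+1)\log n+\sum_S\log|S|-L(A)\Big\}.\tag{2.1}$$
We take each inner minimization to be exact. No minimum segment length is imposed, since the likelihood is bounded. The S step returns
$$\hat m_S=\min\{m\ge1:\mathrm{MDL}(m+1)>\mathrm{MDL}(m)\},$$
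or $M_0$ if there is no such $m$. The probabilistic results use two assumptions.

**Assumption 1.** The series is a Markov chain with arbitrary initial value and transition probability $P_{\theta_j}$ at times in $I_j^0=(\tau_{j-1},\tau_j]$, where $0=\tau_0<\dots<\tau_{m_0+1}=n$. The number $m_0\ge1$ and the parameters $\theta_j$ do not depend on $n$. Each $\theta_j$ is interior to $\Theta$, and $\theta_j\ne\theta_{j+1}$.

**Assumption 2.** With $n_j=|I_j^0|$ and $\Delta=\min_jn_j$, we have $\Delta/\log n\to\infty$. Moreover, $M_0\ge m_0+3$.

### 2.2 The spacing required by the S step

The first result validates the S step in the setting for which it was proposed, and for much shorter segments as well.

**Theorem 1.** *Under Assumptions 1–2, there is a constant $K$, depending only on $N$, $\delta$, $m_0$ and the $\theta_j$, such that $\Delta\ge K\sqrt{n\log n}$ implies $\mathrm P(\hat m_S=m_0)\to1$.*

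The reason is a property of the expected score
$$g(\theta',\theta)=\sum_{x,y}Q_{\theta'}(x,y)\nabla_\theta\log P_\theta(x,y).$$
By Lemma 3, it vanishes only when $\theta=\theta'$. Hence a fitted segment that hides a true one can always be improved by a single cut. The improvement may be as small as order $\Delta^2/n$, and the next theorem shows that this limitation is real. Let $\mathcal I(\theta)$ be the Fisher information of one transition.

**Theorem 2 (Sharp threshold).** *Let Assumptions 1–2 hold with $m_0=3$ and $\theta_4=\theta_2$. Suppose that*
$$n_2/n\to u>0,\qquad n_4/n\to v>0,\qquad u+v<1,\qquad n_3/\sqrt{n\log n}\to\kappa\in[0,\infty).$$
*Put*
$$q=g(\theta_3,\theta_2)^\top\mathcal I(\theta_2)^{-1}g(\theta_3,\theta_2)>0,\qquad \kappa_*^2=\frac{4(u+v)\min(u,v)}{q\max(u,v)}.$$
*Then*
$$\frac{\mathrm{MDL}(2)-\mathrm{MDL}(1)}{\log n}\xrightarrow{\mathrm p}\min\Big\{1,\ 2-\frac{2\kappa^2}{\kappa_*^2}\Big\}.\tag{2.2}$$
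*Consequently $\mathrm P(\hat m_S=1)\to1$ if $\kappa<\kappa_*$, and $\mathrm P(\hat m_S=3)\to1$ if $\kappa>\kappa_*$.*

**Remark 1.** Suppose that $\theta_2$ corresponds to $(p,0)$ and $\theta_3$ to $(p',\rho')$. At $\rho=0$, the scores for $p$ and $\rho$ are $(y-Np)/\{p(1-p)\}$ and $(x-Np)(y-Np)/\{Np(1-p)\}$. They are orthogonal, and so
$$q=z+\Big(z+\rho'\,\frac{p'(1-p')}{p(1-p)}\Big)^2,\qquad z=\frac{N(p'-p)^2}{p(1-p)}.$$
Thus a large $N$ helps the S step when the episode changes $p$, but not when it changes $\rho$ alone. Example 1 is the case $q=0.36$, $u=v=1/3$.

## 3 Exact stopping of the search

### 3.1 A lower bound for the unvisited values

A search is *exact* if, for every sample, the values it visits include a global minimizer of (2.1). In place of convexity we use
$$F(a+1)\le F(a)+\log n,\tag{3.1}$$
$$F(i)+F(j)\le F(a)+F(b)+2\log n\qquad(a<i,j\le b,\ \ i+j=a+b+1).\tag{3.2}$$
Inequality (3.2) comes from swapping the tails of two optimal segmentations, as in Aggarwal et al. (1994). Without a Monge condition, the swap creates one extra segment.

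Suppose that $F(1),\dots,F(m)$ have been computed, where $m\ge3$. For $1\le k\le m-2$, let
$$U_m(k)=\max_{1\le s\le m-k-1}\{F(s+k+1)-F(s)\}-2\log n.$$
Continue the observed values by
$$F_m(b)=F(b)\quad(b\le m),\qquad F_m(b)=\max_{1\le k\le m-2}\{F_m(b-k)+U_m(k)\}\quad(b>m).\tag{3.3}$$

**Definition 2.** The *continuation rule* stops at
$$T=\min\Big\{m\ge3:\ F_m(b)+\log b>\min_{j\le m}\mathrm{MDL}(j)\ \text{ for all } m<b\le M_0\Big\}.$$
The *margin rule* stops at
$$T'=\min\Big\{m\ge2:\ F(m)\ge\min_{a<m}F(a)+2\log n\Big\},$$
or at $M_0$ if there is no such $m$. Each rule returns a visited value with the smallest MDL.

**Theorem 3 (Exactness).** *Let $M_0\ge3$. For every sample, (3.1) and (3.2) hold, and $F(b)\ge F_m(b)$ for all $m\ge 3$ and all $b$. Moreover $T\le T'$, and every global minimizer of $\mathrm{MDL}$ is at most $T$.*

**Remark 2.** A genetic algorithm need not find the optimum. If each computed value exceeds $F(m)$ by at most $\eta$, then a computed rise of $2\log n+\eta$ implies a true rise of $2\log n$. With this margin, the returned fit is within $\eta$ of the global minimum.

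### 3.2 Optimality and cost of the rule

Could further inequalities allow an earlier stop? On the scale of the penalty they cannot. Call a finite sequence $\varphi$ *admissible* if it satisfies (3.1) and (3.2) with $\log n$ replaced by 1. Define $\varphi_m$ by (3.3) with the same replacement.

**Theorem 4 (Optimality).** *Fix $3\le m<M_0$ and an admissible sequence $\varphi(1),\dots,\varphi(m)$. For every $N$ and all large $n$, there is a sample $X_0,\dots,X_n$ for which*
$$\mathrm{MDL}(b)-\mathrm{MDL}(1)=\{\varphi_m(b)-\varphi(1)\}\log n+O(\log\log n),\qquad1\le b\le M_0.$$
*In particular, if $\varphi_m(b)<\min_{j\le m}\varphi(j)$ for some $b\le M_0$, then all global minimizers for this sample exceed $m$.*

So whenever the continuation rule goes on, ties on the $\log n$ scale apart, some sample has the same first $m$ differences and a better fit further on. No exact rule that reads these differences only to within $O(\log\log n)$ can stop sooner. This is a worst-case statement: the samples are deterministic and make use of the boundary of $\Theta$.

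**Remark 3.** Take $m=3$ and $\varphi=(0,1,2-\epsilon)$ with $0<\epsilon<1$. Then $\varphi_3(b)=2-(b-2)\epsilon$ for $b\ge3$. The criterion rises by $(2-\epsilon)\log n$, stays above its first value for about $2/\epsilon$ steps, and then falls below it. Hence the constant 2 in the margin rule is sharp, and no fixed number of look-ahead steps is exact. More generally, if $\varphi(j)-\varphi(i)<2$ for all $i<j\le m$, then $\varphi_m(b)\to-\infty$. For large $M_0$, the margin rule is therefore already the earliest one in the sense above.

Under the model, exactness costs at most two fits more than a successful S step.

**Theorem 5 (Cost).** *Under Assumptions 1–2, with probability tending to one, $T\le T'\le m_0+3$ and both rules return $m_0$. This includes the case $M_0=n-1$.*

## 4 Conclusion

Stopping at the first increase of the MDL is consistent for the BAR(1) model, although the criterion is not convex. Its price is a minimal spacing of order $\sqrt{n\log n}$. Waiting for a rise of $2\log n$ removes this price, gives the global minimizer for every sample, and makes an upper bound on the number of change-points unnecessary. The continuation rule is the earliest exact rule on the scale of the penalty. We have not treated shrinking parameter changes, a growing number of true change-points or an imposed minimum segment length, and we report no numerical study.

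## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the change-point locations. Let $R_I(x,y)$ count the transitions from $x$ to $y$ at times in $I$, so that $L_I(\theta)=\sum_{x,y}R_I(x,y)\log P_\theta(x,y)$. The functions $\log P_\theta$ and their first three derivatives are bounded on $\Theta$. Put $L^0=\sum_jL_{I_j^0}(\theta_j)$.

Lemmas 1–4 follow the proofs of the theorems. The proof of Theorem 3 is self-contained, and the lemmas use no other theorem.

**Proof of Theorem 1.** By Lemma 2, $\mathrm{MDL}(m_0+1)>\mathrm{MDL}(m_0)$ with probability tending to one. It remains to show that $\mathrm{MDL}(m+1)<\mathrm{MDL}(m)$ for all $m<m_0$. One extra cut raises the penalty by at most $2\log n+\log2$, so it suffices to find a cut that raises the log-likelihood by $3\log n$. We work on the event of Lemma 1.

Let $A$ be optimal with $m<m_0$ points, and put $D=\lfloor\Delta/2\rfloor$. Some $\tau_j$ is at distance at least $\Delta/2$ from $A$. Hence a segment $S$ of $A$ contains $(\tau_j-D,\tau_j+D]$. Let $\hat\theta$ maximize $L_S$. Choose $\eta>0$ such that every $\theta_i$ is at distance at least $2\eta$ from $\partial\Theta$.

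*Case 1: $\hat\theta$ is within $\eta$ of $\partial\Theta$.* By (A.5), every interval $I\subset I_i^0$ satisfies
$$L_I(\theta_i)-L_I(\hat\theta)\ge c|I|-C\log n.$$
The first $D$ points of $S$ meet at most two true segments. Call the two parts $I'$ and $I''$, in order, with $I''$ possibly empty. If $|I'|\ge\epsilon D$, cut off $I'$ and give it its true parameter. Otherwise cut off $I'\cup I''$ and give it the true parameter of $I''$. The gains are at least
$$c\epsilon D-C\log n\qquad\text{and}\qquad c(1-\epsilon)D-C\epsilon D-C\log n,$$
respectively. For a small fixed $\epsilon$, both eventually exceed $3\log n$.

*Case 2: $\hat\theta$ is farther than $\eta$ from $\partial\Theta$.* Then $\nabla L_S(\hat\theta)=0$. One of the intervals $(\tau_j-D,\tau_j]$ and $(\tau_j,\tau_j+D]$, say $J$, has a true parameter $\theta_i$ with $\|\theta_i-\hat\theta\|\ge\|\theta_j-\theta_{j+1}\|/2$. Lemma 3 and compactness give $\|g(\theta_i,\hat\theta)\|\ge c$. By (A.4),
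$$\|\nabla L_J(\hat\theta)\|\ge cD-C\sqrt{D\log n}\ge cD/2.$$
This vector is the difference of the scores of two initial parts of $S$. One of these parts, say $S'$, therefore has a score $V$ with $\|V\|\ge cD/4$. In particular, $S'$ is neither empty nor equal to $S$.

Take a constant $B$ so large that $\|V\|/(Bn)\le\eta$ and $\|\nabla^2L_{S'}\|\le Bn$ on $\Theta$. Cut off $S'$ and give it the parameter $\hat\theta+V/(Bn)$. The gain is at least $\|V\|^2/(2Bn)\ge c\Delta^2/n$. This exceeds $3\log n$ when $K$ is large. ∎

**Proof of Theorem 2.** The matrix $\mathcal I(\theta_2)$ is positive definite by (A.6), and $q>0$ by Lemma 3. Let $L^*$ be the log-likelihood of the *reference path*, which uses $\theta_1$ up to $\tau_1$ and $\theta_2$ afterwards. Then $L^*=L^0+O(n_3)$.

Let $A$ be optimal with one or two points. Comparison with $\{\tau_1\}$, together with (3.1), gives $L(A)\ge L^*-O(\log n)$. Call the segments of $A\cup\{\tau_1\}$ *pieces*. For a piece $I$, put $e_I=|I\cap I_3^0|$, and let $\gamma(I)$ be $\max_\theta L_I(\theta)$ minus the reference log-likelihood on $I$. Then $L(A)\le L^*+\sum_I\gamma(I)$. All estimates below hold with probability tending to one.

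*Step 1: one point of $A$ is near $\tau_1$.* By (A.7), some $\sigma\in A$ satisfies $|\sigma-\tau_1|=O(n_3)=o(n)$. Every piece has an endpoint in $\{0,\tau_1,\sigma,n\}$. Hence
$$e_I>0\quad\Longrightarrow\quad|I|\ge\{\min(u,v)-o(1)\}n.\tag{A.1}$$
Since $n_3=O(\sqrt{n\log n})$, (A.4) and (A.1) show that every piece satisfies the hypothesis of (A.5), with its reference parameter and $r=\log n$. The argument for (A.7) therefore applies to the reference path and gives
$$L(A)\le L^*+C\log n-c\min\{\operatorname{dist}(\tau_1,A),n_1,n-n_1\}.$$
So we may take $|\sigma-\tau_1|\le H\log n$ for a constant $H$.

*Step 2: the gains.* Every piece now has an endpoint within $H\log n$ of $0$, $\tau_1$ or $n$. Thus (A.4) holds for it with $r=\log\log n$. If $e_I=0$, then (A.5) gives $\gamma(I)=O(\log\log n)$. If $e_I>0$, then
$$\nabla L_I(\theta_2)=e_I\,g(\theta_3,\theta_2)+O(\sqrt{n\log\log n}),\qquad \nabla^2L_I(\theta_2)=-|I|\{\mathcal I(\theta_2)+o(1)\}.$$
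By (A.5) with $r=\log n$, the maximizer is within $O(\sqrt{\log n/n})$ of $\theta_2$. Taylor's formula gives, uniformly over such pieces,
$$\gamma(I)=\frac{q\,e_I^2}{2|I|}+o(\log n).\tag{A.2}$$
The same formula applies to the segments of $\{\tau_1\}$, $\{\tau_1,\tau_2\}$ and $\{\tau_1,\tau_3\}$.

*Step 3: the comparison.* Put
$$\Gamma_0=\frac{q\kappa^2}{2(u+v)},\qquad\Gamma_1=\frac{q\kappa^2}{2\min(u,v)},\qquad\text{so that}\qquad\Gamma_1-\Gamma_0=\frac{2\kappa^2}{\kappa_*^2}.$$
If $|A|=1$, both segments have length of order $n$, and $I_3^0$ lies in a piece of length $(u+v+o(1))n$. Using $\{\tau_1\}$ for the upper bound, we obtain
$$F(1)+L^*=(4-\Gamma_0+o(1))\log n.$$

Now let $|A|=2$. Suppose first that some segment has length at most $n/\log n$. Then the second point of $A$ is within $o(n)$ of $0$, $\tau_1$ or $n$. So $I_3^0$ again lies in a piece of length $(u+v+o(1))n$, and two segments have length of order $n$. This gives
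$$F(2)+L^*\ge(5-\Gamma_0-o(1))\log n.$$
Otherwise the penalty is $(6+o(1))\log n$. Then (A.1), (A.2) and $\sum_Ie_I^2\le n_3^2$ give
$$F(2)+L^*\ge(6-\Gamma_1-o(1))\log n.$$

Both expressions are also upper bounds for $F(2)+L^*$, up to $o(\log n)$. The first follows from (3.1). For the second, cut at $\tau_1$ and at whichever of $\tau_2,\tau_3$ joins $I_3^0$ to its shorter neighbor. This proves (2.2). The conclusions about $\hat m_S$ follow, since Lemma 2 gives $\mathrm{MDL}(3)<\mathrm{MDL}(2)$ and $\mathrm{MDL}(4)>\mathrm{MDL}(3)$ with probability tending to one. ∎

**Proof of Theorem 3.** Cut one observation off a segment of length at least two, and keep the parameter on both parts. The likelihood is unchanged and $\sum_S\log|S|$ does not increase. This proves (3.1).

For (3.2), let $A$ and $B=\{t_1<\dots<t_b\}$ be optimal with $a$ and $b$ points, and put $t_0=0$. The numbers
$$h_l=l+|A\cap(t_l,n)|$$
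satisfy $h_0=a$, $h_b\ge b$ and $h_l-h_{l-1}=1-|A\cap(t_{l-1},t_l]|$. At the first $l$ with $h_l\ge i$, we therefore have $h_l=i$ and $t_l\notin A$.

Form one fit from the segments and parameters of $B$ up to $t_l$ and those of $A$ afterwards. Form a second fit in the opposite way. The first has $i$ change-points, and the second has
$$(a-i+l)+(b-l+1)=j.$$
The sum of the two log-likelihoods equals $L(A)+L(B)$. The segments are those of $A$ and $B$, except that one segment of $A$ has been divided, into lengths $\ell_1$ and $\ell_2$. The total penalty thus rises by $\log n+\log\{\ell_1\ell_2/(\ell_1+\ell_2)\}\le2\log n$. This proves (3.2).

For $b>m$, apply (3.2) with $a=s$, $i=s+k+1$ and $j=b-k$. This gives $F(b)\ge F(b-k)+U_m(k)$, and hence $F\ge F_m$ by induction. By the definition of $T$, no $b>T$ minimizes the MDL.

Finally, suppose that $F(m)\ge F(a)+2\log n$ with $a<m$. By (3.1), $k=m-a-1\ge1$, and $U_m(k)\ge0$. Thus $F_m(b)\ge F_m(b-k)$ for all $b>m$. Iterating, $F_m(b)\ge F(j)$ for some $j\le m$, and so $F_m(b)+\log b>\mathrm{MDL}(j)$. Hence $T\le T'$. ∎

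**Proof of Theorem 4.** By Lemma 4, it suffices to show that $\varphi_m$ is admissible on $\{1,\dots,M_0\}$. Put $G(j)=2j-\varphi_m(j)$ and $G(s,t)=G(t)-G(s)$. Admissibility becomes
$$G(j-1,j)\ge1,\qquad G(i)+G(j)\ge G(a)+G(b)\quad(a<i,j\le b,\ \ i+j=a+b+1).\tag{A.3}$$
The recursion (3.3) becomes
$$G(b)=\min_{1\le k\le m-2}\{G(b-k)+w(k)\}\quad(b>m),\qquad w(k)=\min_{1\le s\le m-k-1}G(s,s+k+1).$$

Let $b>m$, and assume (A.3) for all indices below $b$. For $m<t\le b$, choose $k$ and $s$ attaining the minima that define $G(t)$. Then $G(t-k,t)=G(s,s+k+1)$. For $1\le l\le k$, the induction hypothesis gives $G(t-k,t-l)\le G(s,s+k+1-l)$. Subtracting,
$$G(t-l,t)\ge G(s+k+1-l,\ s+k+1),\qquad1\le l\le k.\tag{$*$}$$
Taking $t=b$ and $l=1$ gives $G(b-1,b)\ge1$.

For the second part of (A.3), assume $i\le j$. The case $i=a+1$, $j=b$ is monotonicity. So let $a+2\le i\le j<b$. If $i\le m$, then
$$G(j,b)\le w(b-j)\le G(a,i),$$
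as required. If $i>m$, take $t=j$ above, with its $k$ and $s$. There are two possibilities.

- Suppose $j-k>a$. By induction, $G(i)+G(j-k)\ge G(a)+G(b-k)$. Add $w(k)$ to both sides, and use $G(j)=G(j-k)+w(k)$ and $G(b)\le G(b-k)+w(k)$.
- Suppose $l=j-a\le k$. Then $l\ge2$, and $(*)$ gives $G(a,j)\ge w(l-1)\ge G(b-l+1,b)=G(i,b)$.

In both cases (A.3) holds, which completes the induction. ∎

**Proof of Theorem 5.** By Lemma 2, $F(m_0+3)-F(m_0)=3\log n+O_p(\log\log n)$. Hence $T'\le m_0+3$ with probability tending to one. The same lemma shows that $m_0$ is the unique minimizer of the MDL among $1,\dots,m_0+3$, with probability tending to one. Theorem 3 completes the proof. ∎

**Lemma 1.** *Under Assumption 1, with probability tending to one, all intervals $I$ satisfy*
$$\Big\|R_I-\sum_j|I\cap I_j^0|\,Q_{\theta_j}\Big\|\le C\sqrt{|I|\,r}\tag{A.4}$$
*with $r=\log n$. Given a constant $H$ and three deterministic times, (A.4) also holds with $r=\log\log n$ for all $I$ having an endpoint within $H\log n$ of one of these times. Whenever $\|R_I-|I|Q_{\theta_j}\|\le C\sqrt{|I|r}$, we have*
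$$L_I(\theta)-L_I(\theta_j)\le-c|I|\,\|\theta-\theta_j\|^2+C'r\qquad(\theta\in\Theta).\tag{A.5}$$

**Proof of Lemma 1.** Fix $(x,y)$, and let $f_j$ be the indicator of this pair minus $Q_{\theta_j}(x,y)$. All transition probabilities are at least $\delta^N$. Hence the Poisson equation $z_j-P_{\theta_j}z_j=\mathrm E_{\theta_j}\{f_j(X_0,X_1)\mid X_0=\cdot\}$ has a bounded solution. The variables
$$f_j(X_{t-1},X_t)+z_j(X_t)-z_j(X_{t-1}),\qquad t\in I_j^0,$$
are bounded martingale differences. Their sum over $I$ is, up to $O(1)$, the $(x,y)$ entry of the matrix in (A.4).

Azuma's inequality and a union bound over at most $n^2$ intervals prove the first claim. For the second, apply the maximal form of Azuma's inequality on the windows $[t-2^k,t+2^k]\cap[0,n]$. There are $O(\log n)$ choices each of the endpoint $t$ and the scale $k$. For large $C$, each window has failure probability $O((\log n)^{-3})$.

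From states $N$ and $0$, the transition laws are $\mathrm B(N,\alpha)$ and $\mathrm B(N,\beta)$. Pinsker's inequality for Bernoulli laws therefore gives
$$\sum_{x,y}Q_{\theta_j}(x,y)\log\frac{P_{\theta_j}(x,y)}{P_\theta(x,y)}\ge c\|\theta-\theta_j\|^2.\tag{A.6}$$
So the left side of (A.5) is at most $-c|I|\|\theta-\theta_j\|^2+C\sqrt{|I|r}\,\|\theta-\theta_j\|$. Completing the square proves (A.5). ∎

**Lemma 2.** *Let Assumptions 1–2 hold, and fix $m\ge1$. With probability tending to one, all $A$ with $m$ points and all $j\le m_0$ satisfy*
$$L(A)\le L^0+C\log n-c\min\{\operatorname{dist}(\tau_j,A),n_j,n_{j+1}\}.\tag{A.7}$$
*If $m<m_0$, then $\{F(m)-F(m_0)\}/\log n\to\infty$ in probability. If $m\ge m_0$, then*
$$F(m)-F(m_0)=(m-m_0)\log n+O_p(\log\log n).$$

**Proof of Lemma 2.** Work on the event of Lemma 1. Cut the segments of $A$ at the true change-points, and apply (A.5) to each resulting piece, with the parameter fitted to its segment. If $\tau_j\notin A$, the two pieces adjacent to $\tau_j$ share a fitted parameter. This parameter is at distance at least $\|\theta_j-\theta_{j+1}\|/2$ from one of $\theta_j,\theta_{j+1}$. Both pieces are at least as long as the minimum in (A.7), which proves that inequality.

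Put $F^0=-L^0+(m_0+1)\log n+\sum_j\log n_j$, so that $F(m_0)\le F^0$. If $m<m_0$, some $\tau_j$ is at distance at least $\Delta/2$ from $A$. Then (A.7) gives $F(m)\ge F^0+c\Delta-C\log n$.

For $m\ge m_0$, (3.1) gives $F(m)\le F^0+(m-m_0)\log n$. For the lower bound we use a weighted union bound of the kind in Barron and Cover (1991). We claim that, with probability tending to one, every partition of $I_j^0$ into at most $m+1$ intervals satisfies
$$\sum_I\Big\{\max_\theta L_I(\theta)-L_I(\theta_j)\Big\}\le\sum_I\log|I|-\log n_j+C\log\log n.\tag{A.8}$$

By (A.5), the maximizer on $I$ lies in the part of $\Theta$ within $C\sqrt{\log n/|I|}$ of $\theta_j$. On this convex set, (A.4) gives $\|\nabla L_I\|\le C\sqrt{|I|\log n}$. A deterministic net of mesh $(|I|\log n)^{-1/2}$ in the set has $O(\log^2n)$ points and attains the maximum to within $O(1)$.

For a fixed partition and fixed net points $\theta_I$, the likelihood ratio $\exp\sum_I\{L_I(\theta_I)-L_I(\theta_j)\}$ has mean one. Give it the weight $n_j/\prod_I|I|$. A partition is determined by the index of a longest interval and the lengths of the others, and a longest interval has length at least $n_j/(m+1)$. The weights of all partitions therefore sum to $O((\log n)^m)$. Including the net points, the weighted sum of all these ratios has mean $O((\log n)^{3m+2})$. Markov's inequality proves (A.8).

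Now let $A$ be optimal. The upper bound on $F(m)$ and (A.7) put a point of $A$ within $C\log n$ of every $\tau_j$. Each segment of $A$ thus has at most one piece longer than $C\log n$, and so
$$\sum_{\text{pieces }I}\log|I|\le\sum_S\log|S|+O(\log\log n).$$
Summing (A.8) over $j$ gives $F(m)\ge F^0+(m-m_0)\log n-O(\log\log n)$. Applying the two bounds to both $m$ and $m_0$ finishes the proof. ∎

**Lemma 3.** *If $\theta,\theta'\in(0,1)^2$ and $\theta\ne\theta'$, then $g(\theta',\theta)\ne0$.*

**Proof of Lemma 3.** We use the classical form of the likelihood of a $2\times2$ table observed through its margins (Plackett, 1977). Put $\psi=\alpha(1-\beta)/\{\beta(1-\alpha)\}$. Let $Z_N(x,y)$ be the coefficient of $z^y$ in $(1+\psi z)^x(1+z)^{N-x}$, and let $\mu_N=\psi\,\partial_\psi\log Z_N$. Then
$$P_\theta(x,y)=(1-\alpha)^x(1-\beta)^{N-x}\{\beta/(1-\beta)\}^yZ_N(x,y).$$
The function $\mu_N$ is symmetric in $(x,y)$, because $\binom NxZ_N(x,y)$ is.

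*Step 1: the mixed differences of $\mu_N$ are nonnegative.* The identity $\mu_N(x,y;\psi)=x-\mu_N(x,N-y;1/\psi)$ allows us to assume $\psi\ge1$. We show by induction on $N$ that
$$h_N(x,y)=\mu_N(x+1,y)-\mu_N(x,y)$$
lies in $[0,1]$, is nondecreasing in $y$, and is nonincreasing in $x$. We have $h_N(x,0)=0$ and $h_N(x,N)=1$, which settles $N=1$.

For $1\le y\le N-1$, put $\omega=Z_{N-1}(x,y-1)/Z_{N-1}(x,y)$. Then
$$\frac{Z_N(x+1,y)}{Z_N(x,y)}=\frac{1+\psi\omega}{1+\omega}.\tag{A.9}$$
By Newton's inequalities, $\omega$ is nondecreasing in $y$. The left side of (A.9) equals $1$ at $y=0$ and $\psi$ at $y=N$, so it is nondecreasing on $0\le y\le N$. This last fact, with $N-1$ in place of $N$, says that $\omega$ is nonincreasing in $x$.

Taking the logarithmic derivative of (A.9), and using the symmetry of $\mu_{N-1}$, gives
$$h_N(x,y)=(1-\xi)\frac{\psi\omega}{1+\psi\omega}+\xi\frac{\omega}{1+\omega},\qquad\xi=h_{N-1}(y-1,x)\in[0,1].$$
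This expression lies in $[0,1]$, is nondecreasing in $\omega$, and is nonincreasing in $\xi$. By induction, $\xi$ is nonincreasing in $y$ and nondecreasing in $x$. The assertions about $h_N$ follow.

*Step 2: the score equations.* We have
$$\alpha(1-\alpha)\,\partial_\alpha\log P_\theta=\mu_N-\alpha x,\qquad\beta(1-\beta)\,\partial_\beta\log P_\theta=y-\mu_N-\beta(N-x).$$
Suppose that $g(\theta',\theta)=0$, and let $\theta'$ correspond to $(p',\rho')$. Adding the two equations gives $p'=\alpha p'+\beta(1-p')$, that is, $p'=p$. The first equation then gives $\mathrm E_{\theta'}\mu_N=\alpha Np=\mathrm E_\theta\mu_N$.

Under $Q_{\theta'}$, the pair $(X_0,X_1)$ is a sum of $N$ independent binary pairs with means $p$ and covariance $\rho'p(1-p)$. Hence
$$\frac{\partial}{\partial\rho'}\mathrm E_{\theta'}\mu_N=Np(1-p)\,\mathrm E\{h_N(X',Y'+1)-h_N(X',Y')\},$$
where $(X',Y')$ is the sum of $N-1$ such pairs. The differences on the right are nonnegative and not all zero, and $(X',Y')$ has full support on $\{0,\dots,N-1\}^2$. The derivative is therefore positive, so $\rho'=\rho$. ∎

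**Lemma 4.** *Let $\varphi(1),\dots,\varphi(M_0)$ be a fixed admissible sequence. For all large $n$, there is a sample with values in $\{0,N\}$ such that*
$$F(m)-F(1)=\{\varphi(m)-\varphi(1)\}\log n+O(\log\log n),\qquad1\le m\le M_0.$$

**Proof of Lemma 4.** Put $d_i=2-\varphi(i)+\varphi(i-1)\ge1$ for $2\le i\le M_0$. Put also $d_1=1+\sum_{i=2}^{M_0}d_i$ and $d_{M_0+1}=0$. The partial sums $G(m)=\sum_{i\le m}d_i$ satisfy (A.3) on $\{0,\dots,M_0\}$, where the case $a=0$ holds by the choice of $d_1$.

*Step 1: the sample.* Write $\zeta=1-\alpha$. On samples with values in $\{0,N\}$, the log-likelihood is $N$ times that of a two-state chain with switching probabilities $(\beta,\zeta)\in[\delta,1-\delta]^2$. Let $\theta_*$ be the corner $\beta=\zeta=\delta$.

Divide $(0,n]$ into blocks $B_1,\dots,B_{M_0+1}$ whose lengths differ by at most one. Assign switching rates to the blocks as follows:
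$$(\bar\beta_i,\bar\zeta_i)=\begin{cases}(\delta+\epsilon_i,\ \delta/2),&i\le M_0\text{ odd},\\(\delta/2,\ \delta+\epsilon_i),&i\le M_0\text{ even},\\(\delta/2,\ \delta/2),&i=M_0+1.\end{cases}$$
Fill $B_i$ with alternating runs of $0$ and $N$, truncating the last run. The $k$th run of $0$ has length $\lfloor k/\bar\beta_i\rfloor-\lfloor(k-1)/\bar\beta_i\rfloor$. The runs of $N$ are defined in the same way from $\bar\zeta_i$. Take $X_0=0$.

On any subinterval of a block, the transition counts are within $O(1)$ of the values prescribed by these rates. Hence, uniformly in $I$ and $\theta$,
$$L_I(\theta)-L_I(\theta_*)=\sum_i|I\cap B_i|\,\Lambda_i(\theta)+O(1).\tag{A.10}$$
Here $\Lambda_i(\theta)=N\{\pi_i\lambda(\bar\beta_i,\beta)+(1-\pi_i)\lambda(\bar\zeta_i,\zeta)\}$, with $\pi_i=\bar\zeta_i/(\bar\beta_i+\bar\zeta_i)$ and
$$\lambda(z,w)=z\log\frac w\delta+(1-z)\log\frac{1-w}{1-\delta}\le\frac{(z-\delta)(w-\delta)}{\delta(1-\delta)}.\tag{A.11}$$
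For small $\epsilon_i>0$, the quantity $\max_\theta\Lambda_i$ is continuous in $\epsilon_i$ and of exact order $\epsilon_i^2$. We can therefore choose $\epsilon_i=O(\sqrt{\log n/n})$ so that $|B_i|\max_\theta\Lambda_i=d_i\log n$.

Cutting at the ends of the first $m$ blocks now gives
$$F(m)+L_{(0,n]}(\theta_*)\le\{2m+2-G(m)\}\log n+O(1).\tag{A.12}$$

*Step 2: the gain of a segment.* The gain of $S$ is $\max_\theta L_S(\theta)-L_S(\theta_*)$. Say that $S$ *occupies* $B_i$ if $|S\cap B_i|\ge n/\log n$, and call $S$ *long* if it occupies some block. By (A.10), a segment that is not long has gain $O(1)$. A segment that occupies only $B_i$ has gain at most $d_i\log n\,|S\cap B_i|/|B_i|+O(1)$.

A segment that occupies several blocks occupies two consecutive ones. Insert the linear bound (A.11) into (A.10). The coefficients of $\beta-\delta$ and $\zeta-\delta$ are both at most $C\sqrt{n\log n}-cn/\log n<0$. So such a segment has gain $O(1)$.

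*Step 3: the lower bound.* Take any segmentation with $m\le M_0$ points, and suppose it has $j+1$ long segments. Let $\mathcal C$ be the set of $i\le M_0$ such that some segment occupies $B_i$ and no other block. By Step 2, the total gain is at most $\sum_{i\in\mathcal C}d_i\log n+O(1)$.

The set $\mathcal C$ consists of an initial run $\{1,\dots,a_0\}$, possibly empty, and further maximal runs of lengths $k_1,\dots,k_r$. Its complement in $\{1,\dots,M_0+1\}$ has $r+1$ maximal runs. Every block is occupied by some segment. No segment occupies blocks in two different runs of the complement, since it would then contain a whole block indexed by $\mathcal C$. Hence $j+1\ge|\mathcal C|+r+1$.

Put $a_l=a_{l-1}+k_l+1$. The last inequality says that $a_r\le j$. The $l$th further run ends at an index $b_l\ge a_l$, so (A.3) gives
$$G(b_l)-G(b_l-k_l)\le G(a_l)-G(a_{l-1}).$$
Summing over $l$, we obtain $\sum_{i\in\mathcal C}d_i\le G(a_r)\le G(j)$.

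Each long segment has $\log|S|\ge\log n-\log\log n$. Thus the expression minimized in (2.1), plus $L_{(0,n]}(\theta_*)$, is at least
$$\{m+j+2-G(j)\}\log n-O(\log\log n).$$
Since $j\le m$ and $d_i\ge1$ for $i\le M_0$, we have $j-G(j)\ge m-G(m)$. This matches (A.12) up to $O(\log\log n)$. Finally, $2m-G(m)$ differs from $\varphi(m)$ by a constant. ∎

**Searching algorithm with exact stopping (margin rule)**

| | |
|---|---|
| **Input** | The sample, the upper bound $N$, and $M_0$, which may equal $n-1$. |
| **Initialize** | Compute $F(1)$ and set $F_{\min}=F(1)$. |
| **Iterate** | For $m=2,\dots,M_0$, compute $F(m)$. If $F(m)\ge F_{\min}+2\log n$, stop. Otherwise set $F_{\min}=\min\{F_{\min},F(m)\}$. |
| **Output** | The visited fit with the smallest $F(m)+\log m$. |
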